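# Overlapping Joint Mirror Procedure: Controlling False Discoveries When Simultaneous Signals Share Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A path in a mediation network, a subgraph of a graphical model, or a set of matched genes in several species is a signal only if all of its components are non-null. Such features share components, so one null p-value can cause many false discoveries. The joint mirror procedure can then have a false discovery rate (FDR) close to one. We prove a tail inequality that bounds the number of false discoveries, for any family of $m$ overlapping features, in terms of two observed numbers: the mirror count and the largest number $D$ of discoveries that share a component. Its only distributional assumption is that each null p-value is mirror conservative given all the others. The inequality involves neither the number nor the sizes of the features. It yields a procedure with finite sample FDR control and simultaneous bounds on the false discovery proportion.

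We also compare the procedure with an oracle that knows the truth, follows the same ordering, and keeps the modified false discovery proportion below any fixed smaller level. Suppose that the nulls are independent and uniform, the features have bounded size, and the non-null p-values avoid the control side. Then the procedure asymptotically retains all $R$ discoveries of the oracle whenever $R/D\gg\log\log m$. No procedure can improve the order $\log\log m$. For independent p-values with non-increasing densities, a wide mirror removes the condition on overlap and costs a polylogarithmic factor in the p-value threshold.

## 1. Introduction

Suppose that $n$ elementary hypotheses, called components, have been tested. The scientific questions concern $m$ features, each of which is a set of components and is a signal when all of them are non-null. Most methods for this problem are designed for a table in which every feature has its own p-values. Two kinds of application do not fit such a table.

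The first is mediation analysis with many exposures and outcomes. The test of one exposure–mediator link enters every exposure–mediator–outcome triple that uses the link. With several layers of mediators, it can enter exponentially many paths. Methods that estimate the composite null distribution, such as those of Dai et al. (2022) and Liu and Lin (2026), are much less conservative than the joint significance test, but their guarantees are asymptotic.

The second is replicability analysis and, more generally, the search for patterns in a network. A gene may have several orthologs in another species, and an edge belongs to many cliques and cycles. The filtering procedures of Wang et al. (2022) and Tran and Leung (2025) are built for the table layout. Bogomolov (2023) gives conditions under which the Benjamini–Hochberg procedure is valid for dependent partial conjunction p-values. In our problem, that procedure estimates the number of false discoveries at threshold $x$ by $mx$, which can be too large by a power of $m$. Liang et al. (2024) select graph features with asymptotic FDR control, and Melikechi et al. (2025) assess paths by a union bound over their edges.

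For the table layout, Deng, He and Zhang (2023) introduced the joint mirror (JM) procedure. It counts the $R$ features whose p-values are all small and the $A$ features that miss this event through exactly one reflected p-value. It stops when $(A+1)/R\le q$, and it controls the FDR in finite samples without estimating any null proportion. The count $A$ still makes sense when features overlap. However, the martingale argument is lost, and the FDR can approach one (Example 2). Zhang (2026) shows that, over a broad class of dependent scores, no deterministic monotone rule based on the two counts alone can repair a mirror threshold.

We show that a third count suffices for the dependence caused by overlap. It is the largest number $D$ of current discoveries that contain a common component. Our results are as follows.

- *A mirror inequality for arbitrary overlap.* Assume that each null p-value is mirror conservative given all the others, and fix $A,D,L>0$. With probability at least $1-\exp(-L)$, every step of an admissible unmasking rule whose two counts are at most $A$ and $D$ has at most
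$$A+2\sqrt{ADL}+(2L+1)D$$
false discoveries (Theorem 1). Nothing else about the family enters, and the constant in $2\sqrt{ADL}$ is best possible.

- *Finite sample control.* Under the same assumption, the overlapping joint mirror (OJM) procedure controls the FDR and the tail of the false discovery proportion (FDP). A second version does the same for the modified FDR of Deng et al. (Theorem 2).

- *Oracle power and its limit.* For independent uniform nulls, we prove a reverse inequality on every family (Theorem 3). Suppose also that the features have bounded size and that non-null p-values avoid the control side. Then OJM asymptotically matches an oracle for the modified FDP, at any smaller level, when $R/D\gg\log\log m$. On some families with $R/D$ of order $\log\log m$, no procedure that controls the FDR has nontrivial power (Theorem 4).

- *Power without a condition on overlap.* Suppose that the p-values are independent with non-increasing densities. Take any fixed threshold whose FDP is at most $1/2$ with high probability. With a wide mirror, OJM is asymptotically at least as powerful as this threshold divided by $1+\log^4m$ (Theorem 5).

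For single hypotheses without overlap, bounds of this kind come from the negative binomial law and from martingales (Janson and Su, 2016; Katsevich and Ramdas, 2020). Upper tails of overlapping counts are a classical subject (Erdős and Tetali, 1990; Kim and Vu, 2000; Janson and Ruciński, 2004). Those bounds are stated in terms of expectations, which here depend on the unknown null set. Our proof iterates the leave-one-out reflection of Barber et al. (2020) and counts sequences of deletions, in the spirit of the Erdős–Tetali argument. Its main point is that the observed mirror count limits the number of ways to undo the deletions.

Section 2 develops the inequality and the procedure. Section 3 studies power, and Section 4 discusses limitations. The remaining proofs are in the appendix.

## 2. Methodology

### 2.1 Basic setups

Let $\mathbf p=(p_1,\dots,p_n)$ be the p-values of the components, and let $\mathcal N\subseteq[n]$ be the set of null components. Feature $i\in[m]$ is a nonempty set $E_i\subseteq[n]$. The sets are arbitrary and may be repeated. Put $K=\max_i|E_i|$ and $\kappa_i=|E_i\cap\mathcal N|$. Feature $i$ is a signal if $\kappa_i=0$.

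For $S\subseteq[m]$, let $\deg_S(e)=|\{i\in S:e\in E_i\}|$, and define
$$
V(S)=|\{i\in S:\kappa_i\ge1\}|,\qquad W(S)=\sum_{i\in S}\kappa_i=\sum_{e\in\mathcal N}\deg_S(e).
$$
Then $\mathrm{FDP}(S)=V(S)/(|S|\vee1)$. The modified FDP of Deng et al. (2023) is $\mathrm{mFDP}(S)=W(S)/(|S|\vee1)$. Their expectations are the FDR and the mFDR. Note that $V\le W\le KV$. The power of a procedure, written $\mathrm{Pow}$, is the expected fraction of the signals that it selects. We set $0/0=0$.

### 2.2 Conditional mirror conservatism

Fix a mirror ratio $\zeta\ge1$ and put $\alpha=1/(1+\zeta)$. Define the sign and the masked value of component $e$ by
$$
s_e=\mathbf 1\{p_e<\alpha\},\qquad \tilde p_e=\min\{p_e,(1-p_e)/\zeta\}.
$$
The component is on the *rejection side* if $s_e=1$ and on the *control side* otherwise. The usual mirror has $\zeta=1$. Wider mirrors follow Chao and Fithian (2021).

**Assumption 1.** For every $e\in\mathcal N$ and every Borel set $I\subseteq[0,\alpha)$,
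$$
\zeta\,\mathbb P(p_e\in I\mid\mathbf p_{-e})\le\mathbb P(1-p_e\in\zeta I\mid\mathbf p_{-e})\quad\text{almost surely}.
$$

This holds for every $\zeta$ if each null p-value has a non-decreasing density given the others. For $\zeta=1$ and disjoint features, it follows from the assumptions of Deng et al. (2023). It places no restriction on the marginal law of the non-null p-values.

Let $\sigma_e\mathbf p$ be $\mathbf p$ with $p_e$ replaced by $1-\zeta\tilde p_e$. This reflection moves $e$ to the control side and preserves $\tilde{\mathbf p}$. Assumption 1 gives, for $e\in\mathcal N$ and measurable $g\ge0$,
$$
\zeta\,\mathbb E\{s_e\,g(\sigma_e\mathbf p)\}\le\mathbb E\{(1-s_e)\,g(\mathbf p)\}.\tag{1}
$$

**Example 1.** Let the exposures be fixed and linearly independent. Let the mediators and outcomes follow linear models with independent spherical Gaussian error vectors. Suppose that the sample size is at least twice the total number of exposures and mediators.

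Compute fixed-design knockoff statistics (Barber and Candès, 2015) for each mediator, using one knockoff copy of the exposures. Then project the data onto the orthogonal complement of the exposures and their copy, and compute knockoff statistics for each outcome on the mediators. The two layers are independent, so each null statistic $z_e$ is symmetric given all the others. Assumption 1 therefore holds exactly with $\zeta=1$ and $p_e=1-\Phi(z_e)$. The features can be all exposure–mediator–outcome triples.

### 2.3 Unmasking and the mirror count

We adapt the masking principle of Lei and Fithian (2018) so that a component stays masked as long as some candidate needs it.

**Definition 1.** An *admissible unmasking rule* produces candidate sets $[m]=\mathcal M_0\supseteq\mathcal M_1\supseteq\dots\supseteq\mathcal M_m=\emptyset$. A component is masked at step $t$ if it lies in $E_i$ for some $i\in\mathcal M_t$. The set $\mathcal M_{t+1}$ must be a measurable function of $\tilde{\mathbf p}$, the earlier candidate sets, and the p-values of the components that are not masked at step $t$.

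Side information and the structure of the family may be used freely. One example is the *max rule*, which removes features in decreasing order of $\max_{e\in E_i}\tilde p_e$. All rules below are admissible unless stated otherwise.

The discoveries at step $t$ are
$$
S_t=\{i\in\mathcal M_t:s_e=1\text{ for all }e\in E_i\},\qquad R_t=|S_t|,\qquad D_t=\max_e\deg_{S_t}(e).
$$
For a component $e$, let
$$
N_{t,e}=|\{i\in\mathcal M_t: e\in E_i,\ s_f=1\text{ for all }f\in E_i\setminus\{e\}\}|.
$$
The mirror count and its capped version are
$$
A_t=\sum_{e}(1-s_e)N_{t,e},\qquad A_t(d)=\sum_e(1-s_e)\min(N_{t,e},d).
$$
Thus $A_t$ counts the candidates with exactly one component on the control side. For disjoint features it is the JM control count. A single reflection shows what happens at a fixed step.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(a) For every fixed $t$, $\mathbb E\{\zeta W(S_t)/(A_t+D_t)\}\le1$. Hence reporting $S_t$ only when $A_t+D_t\le\zeta qR_t$ controls the mFDR at level $q$.*

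*(b) If the features are disjoint sets of size $K$ and $\zeta=1$, then Algorithm 1 of Deng et al. (2023) controls the mFDR at level $q$ for every sequence of regions that the algorithm allows.*

Part (b) removes the requirement in their Theorem 2 that the regions depend only on the masked values. Part (a) suggests replacing the JM offset $1$ by $D_t$. This fails once the step is chosen from the data.

**Example 2.** Fix integers $h,J\ge1$ and $r\ge2$. There are $J$ blocks, each with $h$ components called hubs. Each hub in block $j$ has $r^j$ leaves of its own, and the features are the hub–leaf pairs. The p-values are independent. Null p-values are uniform on $[0,1]$, and non-null p-values are uniform on $[0,\alpha)$. All leaves are non-null. The rule removes blocks $J,J-1,\dots,1$ in turn.

Let $\mathbb P_0$ be the law under which all hubs are null, so that every discovery is false. With probability $1-(1-\alpha^h)^J$, some block $j$ has all its hubs on the rejection side. When blocks $1,\dots,j$ remain, we then have
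$$R_t\ge hr^j,\qquad D_t=r^j,\qquad A_t\le hr^j/(r-1).$$
Consequently $(A_t+cD_t)/R_t\le1/(r-1)+c/h$. Given $c$ and $q$, take $r$ and $h$ large and let $J\to\infty$. The rule that stops when $A_t+cD_t\le qR_t$ has FDR tending to one. So does the JM rule, whose offset is $1\le D_t$.

### 2.4 The mirror inequality

A data-driven choice of step requires a tail bound. The following is our main result.

**Theorem 1 (Mirror inequality).** *Suppose that Assumption 1 holds. Let $(F,\nu)$ be either $(V,1)$ or $(W,K)$. Fix $d>0$, $a\ge0$, an integer $\ell\ge1$, and $v>\nu(\ell-1)$. Let $\mathcal B$ be the event that there are a step $t$ and a set $S\subseteq S_t$ with*
$$
\max_{e\in\mathcal N}\deg_S(e)\le d,\qquad A_t(d)\le ad,\qquad F(S)\ge vd.
$$
*Then, for every family of features and every admissible rule,*
$$
\mathbb P(\mathcal B)\le\prod_{j=1}^{\ell}\frac{a+j}{\zeta\{v-\nu(j-1)\}}.\tag{2}
$$

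For $F=V$, the right side does not depend on $n$, $m$, $K$ or the pattern of intersections. The degree condition concerns only the reported set. Degrees in the full family may be arbitrarily large.

The idea of the proof is to compare two random walks. Starting from data in $\mathcal B$, reflect $\ell$ null components, each chosen in proportion to the number of surviving discoveries that contain it. Because $F(S)$ is large, this walk spreads over many data sets. Each reflection turns discoveries into controls, so it can be undone by sampling from the controls. Because there are few controls, the backward walk is concentrated. The product in (2) bounds the ratio of the two path probabilities, including the factor $\zeta^{-\ell}$ supplied by (1).

To invert (2), let $\psi_\nu(a,L)$ be the infimum of the values $v$ for which the product is at most $\exp(-L)$ for some $\ell\ge1$ with $v>\nu(\ell-1)$.

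**Lemma 1.** *For $a\ge0$, $L>0$ and every integer $\ell\ge1$,*
$$
\psi_\nu(a,L)\le\exp(L/\ell)(a+\ell)/\zeta+\nu(\ell-1).\tag{3}
$$
*If $\zeta=1$, then $\psi_1(a,L)\le a+2\sqrt{aL}+2L+1$.*

**Remark 1 (Sharpness).** Take a long sequence of independent uniform nulls, each paired with $d$ leaves that lie on the rejection side, and remove them in a fixed order. For integer $a$, the largest value of $V(S_t)/d$ subject to $A_t\le ad$ converges to a negative binomial variable. Its $\ell$th factorial moment is $\zeta^{-\ell}\prod_{j\le\ell}(a+j)$. For integer $v$, (2) is thus exactly the factorial moment bound for this independent model, and Theorem 1 shows that it survives arbitrary overlap. For $\zeta=1$, the upper $\exp(-L)$ quantile is $a+\{2+o(1)\}\sqrt{aL}$ as $a\to\infty$ and then $L\to\infty$. The constant $2$ in front of $\sqrt{aL}$ therefore cannot be reduced.

### 2.5 Overlapping joint mirror procedure

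Fix $\gamma,\delta\in(0,1)$. Take $\nu=1$ to control the FDP and $\nu=K$ to control the mFDP. For $0\le k\le\lceil\log_2m\rceil$, define
$$
L_{k,a}=\log\frac{(k+1)(k+2)(a+1)(a+2)}{\delta},\qquad a_{t,k}=\Big\lceil\frac{A_t(2^k)}{2^k}\Big\rceil,
$$
$$
U_{t,k}=2^k\,\psi_\nu(a_{t,k},L_{k,a_{t,k}}),\qquad U_t=\min\{U_{t,k}:2^k\ge D_t\}.
$$

**Algorithm 1 (OJM procedure).**

1. Set $t=0$ and $\mathcal M_0=[m]$.
2. While $R_t>0$ and $U_t>\gamma R_t$, obtain $\mathcal M_{t+1}$ from the unmasking rule and increase $t$ by one.
3. Output $\widehat S=S_t$.

**Theorem 2 (Finite sample control).** *Suppose that Assumption 1 holds, and let $(F,\nu)$ be $(V,1)$ or $(W,K)$. With probability at least $1-\delta$,*
$$
F(S)\le U_{t,k}\quad\text{for all }t,\ k\text{ and }S\subseteq S_t\text{ with }\max_{e\in\mathcal N}\deg_S(e)\le2^k.
$$
*In particular, $\mathbb P\{F(\widehat S)>\gamma|\widehat S|\}\le\delta$. With $\gamma=q-\nu\delta>0$, OJM controls the FDR at level $q$ when $\nu=1$, and the mFDR when $\nu=K$.*

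**Remark 2 (Pruning and other claims).** The bound is simultaneous over subsets. After seeing the data, one may discard discoveries that pass through a heavily shared component and use a smaller $k$.

It also covers any claim that is a disjunction of features. Examples are that an effect is present in at least two studies, or that some active path joins two variables. Give each claim its own copies of its features, and support each reported claim by one of them in $S_t$. If $S$ is the set of supporting features, at most $V(S)$ claims are false. The supporting features may be chosen after seeing the data.

**Remark 3 (Computation).** The features need not be enumerated. Suppose that they are the source-to-sink paths of a directed acyclic graph and that the rule deletes one edge at a time. Keep the undeleted edges on the rejection side. For an undeleted edge $e$, $N_{t,e}$ is the number of paths from a source to its tail times the number from its head to a sink. Two passes through the graph give all the counts.

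## 3. Power Analysis

### 3.1 Oracle procedure

We now show that $U_t$ is close to the realized error. This requires the null p-values to be exact rather than conservative.

**Assumption 2.** Given $\tilde{\mathbf p}$ and the non-null p-values, the signs $(s_e)_{e\in\mathcal N}$ are independent Bernoulli$(\alpha)$ variables.

This holds when the null p-values are uniform, mutually independent, and independent of the non-null p-values. Let
$$B_t=\sum_{e\notin\mathcal N}(1-s_e)N_{t,e}$$
be the part of the mirror count caused by non-null components. It vanishes when non-null p-values avoid the control side, as assumed in Theorem 4 of Deng et al. (2023).

**Theorem 3 (Oracle inequality).** *There is a universal constant $C$ with the following property. Suppose that Assumption 2 holds, let $\epsilon,\delta\in(0,1/2]$ and $\nu\in\{1,K\}$, and put*
$$\Lambda=\log\{\zeta K\log(4m)/(\epsilon\delta)\}.$$
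*For every family and every admissible rule, with probability at least $1-\delta$,*
$$
U_t\le(1+\epsilon)\{W(S_t)+B_t/\zeta\}+C\epsilon^{-2}KD_t\Lambda\quad\text{for all }t\text{ with }R_t\ge1.
$$

For asymptotic statements we use the following *default regime*: $m\to\infty$ with $q\in(0,1)$ and $K$ fixed, $\delta=1/\log m$, $\gamma=q-\nu\delta$, and $1\le\zeta\le\log^4m$. Then $\Lambda=O(\log\log m)$ for fixed $\epsilon$. The family, the null set and the signal strengths may change arbitrarily with $m$.

**Corollary 1.** *Consider the default regime under Assumption 2, and fix $q_1<q$. Let $t^*$ be a step that may depend on the data and on $\mathcal N$. Suppose that, with probability tending to one, $R_{t^*}\ge1$ and $W(S_{t^*})+B_{t^*}/\zeta\le q_1R_{t^*}$. If*
$$
\frac{D_{t^*}\log\log m}{R_{t^*}}\to0\quad\text{in probability},\tag{4}
$$
*then $\mathbb P(\widehat S\supseteq S_{t^*})\to1$.*

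With the right ordering, the comparison extends to arbitrary procedures. Suppose that the components follow independent two-group models. Component $e$ is null with probability $\pi_e>0$, in which case $p_e$ is uniform. Otherwise $p_e$ has a density $f_e$ supported on $[0,\alpha)$. The *oracle rule* removes one feature at a time, in decreasing order of
$$
c_i=\sum_{e\in E_i}\frac{\pi_e}{\pi_e+(1-\pi_e)f_e(\tilde p_e)}.
$$
As in Deng et al. (2023), the oracle rule uses the model parameters, and procedures are compared by their numbers of discoveries. Discoveries outside $S_0$ are almost surely false in this model, so we do not count them.

**Corollary 2.** *Consider this model in the default regime, and run OJM with the oracle rule. Fix $q_0<q_1<q$, and let $t^*$ be the first step with $\sum_{i\in S_t}c_i\le q_1R_t$. Suppose that $\mathbb P(R_{t^*}\ge1)\to1$ and that (4) holds. Then every procedure $\widetilde S$ with $\mathbb P\{\mathrm{mFDP}(\widetilde S)>q_0\}\to0$ satisfies*
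$$\mathbb P(|\widehat S|\ge|\widetilde S\cap S_0|)\to1.$$

### 3.2 The price of overlap

The ratio $R_t/D_t$ acts as an effective number of discoveries. For disjoint features, about $1/q$ discoveries are enough for JM to report a list. Condition (4) asks for a number that grows with $m$, and the next result shows that this cannot be avoided.

In Example 2, let $\mathbb P_j$ be the law under which the hubs of block $j$ are non-null and all other hubs are null. At the step where blocks $1,\dots,j$ remain, $S_t$ almost surely contains every signal, and
$$
B_t=0,\qquad \mathrm{mFDP}(S_t)\le1/(r-1),\qquad R_t/D_t\ge h.
$$

**Theorem 4 (Lower bound).** *In Example 2, every procedure $\widetilde S$ with FDR at most $q$ under $\mathbb P_0$ satisfies*
$$
\frac1J\sum_{j=1}^J\mathbb P_j(\widetilde S\ne\emptyset)\le q+\frac12\sqrt{\frac{(1+\zeta)^h}{J}}.
$$

Take $\zeta=1$, fix $r\ge1+2/q$ and $\epsilon\in(0,1)$, and let $J\to\infty$ with $h=O(\log J)$. Since $r^J\le m\le2hr^J$, we have $\log J\sim\log\log m$. The oracle has power one and mFDP at most $q/2$ under every $\mathbb P_j$.

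If $h\le(1-\epsilon)\log_2\log m$, every valid procedure has power at most $q+o(1)$ under some $\mathbb P_j$. Power $q$ is attained by ignoring the data and rejecting everything with probability $q$. If instead $h\ge C_q\log\log m$ for a large constant $C_q$, Theorem 3 shows that OJM in the default regime has power tending to one under every $\mathbb P_j$. The order $\log\log m$ is therefore sharp.

### 3.3 Power without a condition on overlap

A few components may carry most of the discoveries, so that (4) fails. Their p-values can still be very small, and a wide mirror uses this information. Let
$$\mathcal S(x)=\{i:\max_{e\in E_i}p_e\le x\}.$$

**Theorem 5.** *Suppose that the p-values are independent with non-increasing densities, that the nulls are uniform, and that there is at least one signal. Run OJM with the max rule. For every family and every fixed $x\in(0,1)$,*
$$
\mathrm{Pow}(\widehat S)\ge\mathrm{Pow}\Big\{\mathcal S\Big(\frac{x}{1+\zeta}\Big)\Big\}-\mathbb P\{\mathrm{FDP}(\mathcal S(x))>1/2\}-\frac{48\log_2^2(8m)}{\gamma\delta\zeta}.
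$$
*Suppose further that $p_e=1-\Phi(Z_e)$ with $Z_e\sim N(\mu_e,1)$ and $\mu_e\ge0$, and that $x<1/2$. Then the first term on the right is at least*
$$\mathrm{Pow}\{\mathcal S(x)\}-\frac{K\log(1+\zeta)}{\Phi^{-1}(1-x)}.$$

In the default regime with $\zeta=\log^4m$, the last term in the first display is $O(1/\log m)$. In the Gaussian case, fix $c>0$ and take any deterministic thresholds $x\le m^{-c}$ whose FDP is at most $1/2$ with probability tending to one. OJM then loses only $o(1)$ power against them, whatever the overlap.

For illustration, take $K$ layers of $n_0$ components, with $n_1$ non-null components in each. Let the features be all choices of one component per layer. Then
$$\mathbb EV(\mathcal S(x))\le(n_1+n_0x)^K-n_1^K.$$
If $x=o(n_1/n_0)$ and each non-null p-value falls below $x$ with probability tending uniformly to one, the FDP tends to zero. Theorem 5 thus applies at thresholds close to $n_1/n_0$. By contrast, the joint significance estimate $mx$ is below $q$ times the number of signals only when $x\le q(n_1/n_0)^K$.

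## 4. Discussions

The JM control count remains informative for an arbitrary family of overlapping features. Under Assumption 1, its shortfall is governed by one further observed number, the largest degree among the discoveries. Under the conditions of Section 3.1, an effective number of discoveries growing faster than $\log\log m$ suffices for oracle power, and this order is necessary in the worst case.

Four limitations should be noted.

1. Assumption 1 allows any dependence caused by sharing, but it does not allow arbitrary correlation between distinct components. The examples of Zhang (2026) show that some such restriction is needed.
2. Theorem 3 and its corollaries compare OJM with an oracle for the mFDP. When false discoveries typically have several null components, OJM can be conservative for the ordinary FDP by a factor of up to $K$, as JM can.
3. The counts $R_t$, $A_t$ and $D_t$ may be used to stop and to prune, but not to steer the unmasking.
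4. The weights in $L_{k,a}$ were chosen for simple proofs, and they are costly for short lists. We have not studied numerical performance. For a step fixed in advance, Proposition 1(a) is less conservative.

## Appendix: Proofs of the Theoretical Results

We write $N_{t,e}(\mathbf x)$, $A_t(d;\mathbf x)$ and so on for quantities computed from a data vector $\mathbf x$. The following fact follows from Definition 1 by induction on the step.

**(M)** Reflecting components that are masked at step $t$ leaves $\mathcal M_0,\dots,\mathcal M_t$ unchanged.

### A.1 A single reflection

*Proof of Proposition 1.* Let $\mathcal C(\mathbf x)\subseteq[m]$ be any measurable choice of candidates. Define $N^{\mathcal C}_e$ and $A^{\mathcal C}$ as in Section 2.3, with $\mathcal C$ in place of $\mathcal M_t$. Apply (1) with $g=N_e^{\mathcal C}/(A^{\mathcal C}\vee1)$ and sum over $e\in\mathcal N$. This gives
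$$
\zeta\,\mathbb E\sum_{e\in\mathcal N}\frac{s_eN_e^{\mathcal C}(\sigma_e\mathbf p)}{A^{\mathcal C}(\sigma_e\mathbf p)\vee1}\le\mathbb E\sum_{e\in\mathcal N}\frac{(1-s_e)N_e^{\mathcal C}(\mathbf p)}{A^{\mathcal C}(\mathbf p)\vee1}\le1.\tag{5}
$$

(a) Take $\mathcal C=\mathcal M_t$. If $\deg_{S_t}(e)>0$, then (M) gives $N_{t,e}(\sigma_e\mathbf p)=\deg_{S_t}(e)$. Reflection does not increase any $N_{t,f}$, so $1\le A_t(\sigma_e\mathbf p)\le A_t+D_t$. The sum on the left of (5) is therefore at least $W(S_t)/(A_t+D_t)$.

(b) At each step, the JM algorithm sees the masked vectors, the vectors outside the current rejection and mirror regions, and the two counts $(A,R)$. Define $\mathcal C(\mathbf x)$ by running it on $\mathbf x$ while always reporting the counts as $(A-1,R+1)$. Let $\mathcal C(\mathbf x)$ be the final masked set, or the empty set if this run is undefined or does not stop.

Suppose that the true run on $\mathbf p$ stops at step $\tau$ and rejects $i$. Let $e\in E_i$. In $\sigma_e\mathbf p$, feature $i$ lies in a mirror of every region used up to step $\tau$, and the other features are unchanged. The altered run on $\sigma_e\mathbf p$ thus receives exactly the same information as the true run on $\mathbf p$. Hence $N_e^{\mathcal C}(\sigma_e\mathbf p)=1$ and $A^{\mathcal C}(\sigma_e\mathbf p)=A_\tau+1\le qR_\tau$. The sum on the left of (5) is at least $\mathrm{mFDP}/q$. ∎

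### A.2 The mirror inequality and finite sample control

*Proof of Theorem 1.*

**Step 1: the backward walk.** For $b>0$ and $\mathbf x\in[0,1]^n$, let $t_b(\mathbf x)$ be the first step with $A_t(d;\mathbf x)\le b$. It exists because $\mathcal M_m=\emptyset$. Put
$$
Q_b(e\mid\mathbf x)=\{1-s_e(\mathbf x)\}\,\frac{\min\{N_{t_b(\mathbf x),e}(\mathbf x),d\}}{b}.
$$
Then $\sum_eQ_b(e\mid\mathbf x)\le1$. Let $\rho_e\mathbf x$ be $\mathbf x$ with $x_e$ replaced by its masked value. For $\mathbf e=(e_1,\dots,e_\ell)\in[n]^\ell$, define
$$
g_{\mathbf e}(\mathbf x)=\prod_{j=1}^\ell Q_{(a+j)d}\big(e_j\mid\rho_{e_{j+1}}\cdots\rho_{e_\ell}\mathbf x\big).
$$
The $j$th factor depends only on $e_j,\dots,e_\ell$. Summing first over $e_1$, then over $e_2$, and so on, gives
$$
\sum_{\mathbf e\in[n]^\ell}g_{\mathbf e}(\mathbf x)\le1\quad\text{for every }\mathbf x.\tag{6}
$$

**Step 2: the forward walk.** Fix $\mathbf p\in\mathcal B$, together with $t$ and $S$ as in the definition of $\mathcal B$. Put $G_0=S$. For $j=1,\dots,\ell$, draw $e_j\in\mathcal N$ with probability $\deg_{G_{j-1}}(e_j)/W(G_{j-1})$. Then set $G_j=\{i\in G_{j-1}:e_j\notin E_i\}$.

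Each draw removes at most $d$ features, so it lowers $F$ by at most $\nu d$. Therefore
$$
W(G_{j-1})\ge F(G_{j-1})\ge\{v-\nu(j-1)\}d>0,\tag{7}
$$
and the walk is well defined. The drawn components are distinct, lie on the rejection side, and are masked at step $t$.

**Step 3: comparison of the walks.** Fix a sequence $\mathbf e$ of positive probability, and put $\mathbf p^{(j)}=\sigma_{e_j}\cdots\sigma_{e_1}\mathbf p$. By (M), $\mathbf p^{(j)}$ and $\mathbf p$ have the same candidate sets up to step $t$. Hence $N_{t,e}(\mathbf p^{(j)})\le N_{t,e}(\mathbf p)$ for all $e$. The control side has gained $j$ components, each of which adds at most $d$ to the capped count. Thus
$$
A_t(d;\mathbf p^{(j)})\le(a+j)d,\qquad\text{and so}\qquad t_{(a+j)d}(\mathbf p^{(j)})\le t.
$$

The features in $G_{j-1}$ avoid $e_1,\dots,e_{j-1}$. Those that contain $e_j$ are therefore counted by $N_{t,e_j}(\mathbf p^{(j)})$. They are also counted at every earlier step, and there are at most $d$ of them. It follows that
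$$
\deg_{G_{j-1}}(e_j)\le(a+j)d\;Q_{(a+j)d}(e_j\mid\mathbf p^{(j)}).\tag{8}
$$

We also have $\mathbf p^{(j)}=\rho_{e_{j+1}}\cdots\rho_{e_\ell}\mathbf p^{(\ell)}$. By (7) and (8), the probability of drawing $\mathbf e$ is at most $c\,g_{\mathbf e}(\mathbf p^{(\ell)})$, where
$$c=\prod_{j=1}^\ell\frac{a+j}{v-\nu(j-1)}.$$
These probabilities sum to one. Hence, for every $\mathbf p$,
$$
\mathbf 1_{\mathcal B}(\mathbf p)\le c\sum_{\mathbf e}s_{e_1}\cdots s_{e_\ell}\;g_{\mathbf e}(\sigma_{e_\ell}\cdots\sigma_{e_1}\mathbf p),\tag{9}
$$
where the sum is over all sequences of distinct null components. The right side no longer involves $t$ or $S$.

**Step 4: change of measure.** Reflections of distinct components commute and do not affect one another's signs. Applying (1) once for each of $e_1,\dots,e_\ell$ gives
$$
\mathbb E\{s_{e_1}\cdots s_{e_\ell}\,g_{\mathbf e}(\sigma_{e_\ell}\cdots\sigma_{e_1}\mathbf p)\}\le\zeta^{-\ell}\,\mathbb E g_{\mathbf e}(\mathbf p).
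$$
Taking expectations in (9) and using (6) gives $\mathbb P(\mathcal B)\le c\,\zeta^{-\ell}$, which is (2). ∎

*Proof of Lemma 1.* If $v$ equals the right side of (3), each factor in (2) is at most $\exp(-L/\ell)$. This proves (3).

Now let $\zeta=\nu=1$, $x=2\sqrt{aL}+2L+1$ and $v=a+x$. Let $\ell$ be an integer nearest to $x/2$, so that $1\le\ell\le(x+1)/2$. Then $v-j+1\ge a+j$ for $j\le\ell$. Since $\log(y/z)\ge2(y-z)/(y+z)$ for $y\ge z>0$,
$$
\sum_{j=1}^\ell\log\frac{v-j+1}{a+j}\ge\frac{2\ell(x-\ell)}{2a+x+1}\ge\frac{x^2-1}{2(2a+x+1)}.
$$
The last expression is at least $L$ exactly when $(x+1)(x-1-2L)\ge4aL$. This holds because both factors are at least $2\sqrt{aL}$. ∎

*Proof of Theorem 2.* Fix integers $k,a\ge0$. Apply Theorem 1 with $d=2^k$, and let $v$ decrease to $\psi_\nu(a,L_{k,a})$. With probability at least $1-\exp(-L_{k,a})$, we obtain $F(S)\le2^k\psi_\nu(a,L_{k,a})$ for every $t$ with $a_{t,k}=a$ and every $S\subseteq S_t$ that meets the degree condition. The exceptional probabilities sum to at most $\delta$, which proves the simultaneous bound.

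Taking $S=S_t$ shows that $F(\widehat S)\le\gamma|\widehat S|$ on this event. Off the event, $F(\widehat S)\le\nu|\widehat S|$. The expected proportion is therefore at most $\gamma+\nu\delta$. ∎

### A.3 The oracle inequality

*Proof of Theorem 3.* Put $\beta=\epsilon/20$ and $\eta=\beta/K$. Fix $d=2^k$, and let $A^0_t(d)$ be the part of $A_t(d)$ contributed by null components. We first bound it by a standard random-subset decoupling.

**Step 1: decoupling.** Let $T\subseteq\mathcal N$ contain each null component independently with probability $\eta$, independently of the data. For $e\in T$, let $N^T_{t,e}$ be the number of features counted by $N_{t,e}$ that satisfy $E_i\cap T=\{e\}$. Define
$$
w_{t,e}=\frac{\min(N^T_{t,e},d)}d,\qquad u_t=\alpha\sum_{e\in T}w_{t,e},
$$
$$
Y_t=\sum_{e\in T}s_ew_{t,e},\qquad X_t=\frac1\zeta\sum_{e\in T}(1-s_e)w_{t,e}.
$$
The vectors $w_t\in[0,1]^T$ decrease coordinatewise to $w_m=0$. Put
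$$Z=\max_t\{u_t-(1+\beta)Y_t\}\ge0.$$
We have $X_t=Y_t+(1+1/\zeta)(u_t-Y_t)$ and $\zeta\ge1$. Hence
$$
X_t\le(1+2\beta)Y_t+2Z\quad\text{for all }t.\tag{10}
$$

**Step 2: an exponential moment of $Z$.** Condition on $T$, on $\tilde{\mathbf p}$, and on all p-values outside $T$. Let $\mathcal G_t$ record, in addition, the p-values that are not masked at step $t$. Both $w_t$ and $w_{t+1}$ are $\mathcal G_t$-measurable, and they vanish on components that are not masked at step $t$. The rule never uses a masked sign. Given $\mathcal G_t$, the masked signs in $T$ are therefore still independent Bernoulli$(\alpha)$ variables.

For an integer $0\le j\le u_0$, let $t_j$ be the first step with $u_{t+1}\le j$. This is a stopping time. Let $w^{(j)}$ be the point on the segment from $w_{t_j}$ to $w_{t_j+1}$ with $\alpha\sum_ew^{(j)}_e=j$. Put $Y^{(j)}=\sum_es_ew_e^{(j)}$. Conditioning on $\mathcal G_{t_j}$ gives, for $\lambda>0$,
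$$
\mathbb E\exp(-\lambda Y^{(j)})\le\exp[-j\{1-\exp(-\lambda)\}]\le\exp\{-j(\lambda-\lambda^2/2)\}.
$$
Take $\theta=\beta/4$ and $\lambda=\theta(1+\beta)$. Then
$$
\mathbb E\exp[\theta\{j-(1+\beta)Y^{(j)}\}]\le\exp(-j\beta^2/8).
$$

The vectors $w_t$ and $w^{(j)}$ all lie on one coordinatewise monotone curve. Thus $w_t\ge w^{(j)}$ when $j=\lfloor u_t\rfloor$, and so
$$Z\le1+\max_j\{j-(1+\beta)Y^{(j)}\}.$$
Summing over $j$ and removing the conditioning,
$$
\mathbb E\exp(\beta Z/4)\le\exp(1/4)(1+8/\beta^2)\le12/\beta^2.\tag{11}
$$

**Step 3: averaging over $T$.** Hold the data fixed. For a null component $e$, select $\min(N_{t,e},d)$ of the features counted by $N_{t,e}$. Given $e\in T$, each of them meets $T$ only in $e$ with probability at least $(1-\eta)^{K-1}\ge1-\beta$. Therefore
$$
\mathbb E_TX_t\ge\frac{\eta(1-\beta)A_t^0(d)}{\zeta d},\qquad\text{while}\qquad\mathbb E_TY_t\le\frac{\eta W(S_t)}d.
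$$
By Jensen's inequality, (11) also holds for $\mathbb E_TZ$. Apply Markov's inequality with error probability $\delta/\{(k+1)(k+2)\}$, take a union bound over $k$, and average (10) over $T$. With probability at least $1-\delta$, for all $t$ and $k$,
$$
(1-\beta)\frac{A^0_t(d)}\zeta\le(1+2\beta)W(S_t)+\frac{8Kd}{\beta^2}\log\frac{12(k+1)(k+2)}{\beta^2\delta}.\tag{12}
$$

**Step 4: bounding $\psi_\nu$.** Write $L=L_{k,a}$, which exceeds $1$. Taking $\ell=\lceil L/\beta\rceil\le2L/\beta$ in (3) gives
$$\psi_\nu(a,L)\le(1+2\beta)a/\zeta+6KL/\beta.$$
Now use $\log(a+2)\le\log y+(a+2)/y$ with $y=\zeta K/\beta^2$. This yields
$$
\psi_\nu(a,L)\le(1+14\beta)\frac a\zeta+24\beta+\frac{12K}\beta\log\frac{(k+2)\zeta K}{\beta^2\delta}.\tag{13}
$$

For a step with $R_t\ge1$, take $k=\lceil\log_2D_t\rceil$. Then
$$d\le2D_t,\qquad k+2\le3\log(4m),\qquad a_{t,k}\le\{A^0_t(d)+B_t\}/d+1.$$
Substitute these bounds and (12) into (13), and multiply by $d$. The coefficient of $W(S_t)+B_t/\zeta$ is at most
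$$\frac{(1+14\beta)(1+2\beta)}{1-\beta}\le1+20\beta=1+\epsilon,$$
because $\beta\le1/40$. Since $\Lambda\ge1$, every other term is at most a universal multiple of $\epsilon^{-2}KD_t\Lambda$. ∎

*Proof of Corollary 1.* Choose $\epsilon\le1/2$ with $(1+\epsilon)q_1<q$. By Theorem 3 and (4), $U_{t^*}/R_{t^*}\le(1+\epsilon)q_1+o_{\mathbb P}(1)$. Since $\gamma\to q$, OJM stops no later than $t^*$ with probability tending to one. The sets $S_t$ are nested, so the claim follows. ∎

*Proof of Corollary 2.* Condition on any external randomization of $\widetilde S$ together with $\mathbf p$. We have
$$
\mathbb E\{\mathrm{mFDP}(\widetilde S)\mid\mathbf p\}\le q_0+K\,\mathbb P\{\mathrm{mFDP}(\widetilde S)>q_0\mid\mathbf p\},
$$
and the right side is at most $q_1$ with probability tending to one.

The posterior mean of $\kappa_i$ equals $c_i$ for $i\in S_0$, and it is at least $1>q_1$ otherwise. On the event above, we therefore have $\sum_{i\in\widetilde S\cap S_0}c_i\le q_1|\widetilde S\cap S_0|$. By the ordering, $S_{t^*}$ is a largest subset of $S_0$ with this property. Hence $|\widetilde S\cap S_0|\le R_{t^*}$.

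Given $\mathbf p$, the null indicators are independent. So $W(S_{t^*})$ has conditional mean at most $q_1R_{t^*}$ and conditional variance at most
$$\sum_e\deg_{S_{t^*}}(e)^2\le KD_{t^*}R_{t^*}.$$
By (4) and Chebyshev's inequality, $W(S_{t^*})\le\frac12(q_1+q)R_{t^*}$ with probability tending to one. Also $B_{t^*}=0$. Theorem 3 holds given $\mathcal N$, and hence unconditionally. The argument for Corollary 1 now gives $\mathbb P(\widehat S\supseteq S_{t^*})\to1$. ∎

### A.4 The lower bound and the wide mirror

*Proof of Theorem 4.* Under $\mathbb P_0$ every discovery is false, so $\mathbb P_0(\widetilde S\ne\emptyset)\le q$. The likelihood ratio $d\mathbb P_j/d\mathbb P_0$ equals $\alpha^{-h}$ if all hubs of block $j$ are on the rejection side, and it is zero otherwise. Under $\mathbb P_0$, these $J$ ratios are independent, with mean one and variance $\alpha^{-h}-1$. By the Cauchy–Schwarz inequality, the total variation distance between $J^{-1}\sum_j\mathbb P_j$ and $\mathbb P_0$ is at most $\frac12(\alpha^{-h}/J)^{1/2}$. ∎

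*Proof of Theorem 5.* Let $m_1$ be the number of signals, and put $y=x/(1+\zeta)<\alpha$. The max rule has a step $t$ with
$$\mathcal M_t=\{i:\max_{e\in E_i}\tilde p_e\le y\},$$
and at this step $S_t=\mathcal S(y)$.

The intervals $[y,x]$ and $[1-\zeta y,1]$ have equal length, and the first starts further left. Since the densities are non-increasing,
$$
\mathbb P(\tilde p_e\le y)=\mathbb P(p_e\le y)+\mathbb P(p_e\ge1-\zeta y)\le\mathbb P(p_e\le x).
$$
By independence, $|\mathcal M_t|$ is stochastically no larger than $|\mathcal S(x)|$. A set with more than $2m_1$ features has FDP above $1/2$. Hence
$$\mathbb P(|\mathcal M_t|>2m_1)\le\mathbb P\{\mathrm{FDP}(\mathcal S(x))>1/2\}.$$

Suppose that $1\le|\mathcal M_t|\le2m_1$, and take $k=\lceil\log_2|\mathcal M_t|\rceil$. Then $D_t\le2^k\le4m_1$, $a_{t,k}\le1$ and $k+2\le\log_2(8m)$. With $\ell=1$, (3) gives
$$
U_t\le\frac{48\,m_1\log_2^2(8m)}{\delta\zeta}.
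$$
Either $U_t\le\gamma R_t$, in which case $\widehat S\supseteq\mathcal S(y)$, or $|\mathcal S(y)|<U_t/\gamma$. In both cases $|\mathcal S(y)\setminus\widehat S|\le U_t/\gamma$. Nothing is lost when $\mathcal M_t$ is empty, and at most $m_1$ signals are lost when $|\mathcal M_t|>2m_1$. Dividing by $m_1$ and taking expectations proves the first claim.

In the Gaussian case, put $z_u=\Phi^{-1}(1-u)$. The normal hazard function at $z$ is at least $z$, so
$$\log(1+\zeta)=\log(x/y)\ge z_x(z_y-z_x).$$
The density of $Z_e$ is less than one. Therefore $\mathbb P(y<p_e\le x)\le\log(1+\zeta)/z_x$. A union bound over the components of each signal completes the proof. ∎
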